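\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=2cm, top=2cm, right=1.5cm, bottom=2cm]{geometry}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\halmos}{\hfill $\Box$\medskip}
\def\a{\alpha}
\def\b{\beta}
\def\d{\delta}
\def\e{\varepsilon}
\def\g{\gamma}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{Blind deconvolution and tail estimation for linear processes with tapered innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ values of a linear process whose innovations have a power-law tail with exponent $0<\a<2$, tapered at the level $b=n^\g$. The filter is unknown and need not be invertible. We assume only that $a_0=1$ and $|a_j|\le Kj^{-\b}$, where $\b>1/2$ if $\g\le 1/\a$, and $\b>1/\a$ otherwise. Put $V=n\min(b,n^{1/\a})^{2-\a}$ and $\nu=\max(1,V^{1/2}n^{-\b})$. For every $\eta>0$ we recover, causally, all innovations after time $n/\ln n$ with error $n^\eta\nu$, and all filter coefficients with error $n^\eta\nu V^{-1/2}$. For tapered Pareto innovations we estimate $\a$ with error $n^{\eta}(\nu^\a/n)^{1/2}$ and, under hard tapering, $b$ with error $n^\eta\nu$. The estimators use $\b$, unless $a_j\sim Cj^{-\b}$, in which case $\b$ is estimated too. The powers of $n$ obtained for the innovations, the filter and $\a$ are minimax optimal. In particular, under hard tapering an unknown filter and mean cost no power of $n$ in the estimation of $\a$ if and only if $\g\le(2\b-1)/(2-\a)$.
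\end{abstract}

\section{Introduction and formulation of the results}

Many quantities, seismic moments among them, follow a power law over a wide range and have a light tail beyond it. The exponent of the power law and the level at which it ends are then the parameters of interest. For independent observations, inference about them is treated in \cite{Kagan}, \cite{Aban}, \cite{Chakrabarty}. Paulauskas \cite{Paul1} took such variables as innovations of a linear process
\begin{equation}\label{model}
X_t=\mu+\sum_{j=0}^\infty a_j\xi_{t-j},\qquad \xi_t=\zeta_t-E\zeta_t .
\end{equation}
In his setting $\mu=0$, $a_j\sim j^{-\b}$, and the $\zeta_t$ are i.i.d. with the tapered Pareto (TP) density
\begin{equation}\label{TP}
f_{\a,b}(x)=\a x^{-\a-1}\ind{1\le x\le b}+b^{-\a}e^{b-x}\ind{x>b},\qquad 0<\a<2,\quad b=n^\g .
\end{equation}
Tapering is called hard if $\g<1/\a$, and then any $\b>1/2$ is allowed. It is called soft if $\g>1/\a$, and then one assumes $\b>1/\a$. Limit theorems for partial sums are given in \cite{Paul1}, and were later corrected and extended; see \cite{Paul2}, \cite{Paul3} and the references there. The last remark of Section 1 in \cite{Paul1} poses the problem of estimating $\a$, $b$ and $\b$ from $X_1,\dots,X_n$. This problem is the subject of the present paper.

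The usual approach would be to estimate the filter, invert it, and work with the residuals. For heavy-tailed data this is understood in parametric models; see \cite{Davis} and \cite{Resnick} for autoregressions and \cite{Kokoszka} for fractional ARIMA filters. The closest result known to us is \cite{Andrews}. There, for a possibly noncausal stable autoregression of finite order, the coefficients are estimated at the rate $n^{-1/\a}$ and the parameters of the noise at the rate $n^{-1/2}$. Nonparametric deconvolution of non-Gaussian linear processes goes back to \cite{Lii} and uses higher moments and a transfer function without zeros on the unit circle. Short filters with exactly sparse input are treated in \cite{Kuo}.

None of this applies to (\ref{model}). The relation $a_j\sim j^{-\b}$ leaves infinitely many free coefficients and says nothing about invertibility. The filter need not be summable, and the input is not exactly sparse. Nor can the filter be ignored. An innovation of size $b$ keeps its response above a level $x$ for about $(b/x)^{1/\b}$ steps, and when $\a\b<1$ these echoes outnumber the innovations which really exceed $x$.

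We show that the innovations can nevertheless be recovered one by one, and we find the best possible accuracy, up to an arbitrarily small power of $n$. For this the exact form (\ref{TP}) is not needed. Fix $K\ge3$. We assume that
\begin{equation}\label{filter}
a_0=1,\qquad |a_j|\le Kj^{-\b}\quad (j\ge1),
\end{equation}
\begin{equation}\label{tails}
\PP\{|\zeta|>x\}\le Kx^{-\a}e^{-x/b}\quad (x>0),\qquad \PP\{|\zeta|>x\}\ge K^{-1}x^{-\a}\quad (1\le x\le b),
\end{equation}
and that the parameters stay away from the boundary of the region described above:
\begin{equation}\label{param}
\frac1K\le\a\le2-\frac1K,\quad \frac12+\frac1K\le\b\le K,\quad b\ge n^{1/K},\quad\text{and either } b^\a\le n \text{ or } \a\b\ge1+\frac1K .
\end{equation}
The normalization $a_0=1$ fixes the scale of the innovations. The density (\ref{TP}) satisfies (\ref{tails}) for $b\ge3$, and so does the tapered Pareto law of \cite{Kagan}, with lower endpoint 1. The untapered case $b=\infty$ is allowed, with $\xi_t=\zeta_t$ if $\a\le1$. Let $\mathcal K_n(\b)$ be the class of all models (\ref{model}) satisfying (\ref{filter})--(\ref{param}). Within this class the mean $\mu$, the filter, $\a$, $b$ and the law of $\zeta$ are all unknown. Put
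$$
M=\min(b,n^{1/\a}),\qquad \sigma^2=M^{2-\a},\qquad V=n\sigma^2,\qquad \nu=\max\big(1,V^{1/2}n^{-\b}\big).
$$
Roughly, $M$ is the size of the largest innovation in the sample, and $V$ is the size of $\zeta_1^2+\dots+\zeta_n^2$. We write w.h.p. for ``with probability tending to one, uniformly over the models under consideration''.

\begin{teo}\label{thm1}
For every $\eta>0$ there are estimators $\hat a_j$ and predictors $P_t=P_t(X_1,\dots,X_{t-1})$, whose construction uses only $n,K,\eta$ and $\b$, such that in the class $\mathcal K_n(\b)$, w.h.p.,
$$
\max_{n/\ln n\le t\le n}|X_t-P_t-\zeta_t|\le n^\eta\nu,\qquad\qquad \sup_{j\ge0}|\hat a_j-a_j|\le n^\eta\nu V^{-1/2}.
$$
\end{teo}

Since $P_t$ depends only on the past, the error in the recovered value $X_t-P_t$ is independent of $\zeta_t$. This allows us to remove its effect on the tail and to answer the question of \cite{Paul1}.

\begin{teo}\label{thm2}
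Consider the models in $\mathcal K_n(\b)$ with the TP density (\ref{TP}). For every $\eta>0$ there are estimators $\hat\a,\hat b$, whose construction uses only $n,K,\eta$ and $\b$, with the following properties.

(i) W.h.p. $|\hat\a-\a|\le n^\eta(\nu^\a/n)^{1/2}$.

(ii) If $b^\a\le n^{1-1/K}$, then w.h.p. $|\hat b-b|\le n^\eta\nu$.

(iii) If the filter is fixed and $a_j\sim Cj^{-\b}$ with $C\ne0$, then there is an estimator $\hat\b$ such that $(\hat\b-\b)\ln n\to0$ in probability. For each such filter (i), (ii) and Theorem \ref{thm1} hold with $\hat\b$ used in place of $\b$ in the construction.
\end{teo}

The next theorem shows that the quantity $\nu$ belongs to the problem and not to our method.

\begin{teo}\label{thm3}
Fix $0<\a<2$, $\b>1/2$ and $\g>0$, with $\g\le1/\a$ or $\a\b>1$. Let $b=n^\g$ be known, let $K$ be sufficiently large, and let $\eta>0$. In (i) and (ii) the innovations have the TP density, and suprema are taken over all $\mu$ and all filters (\ref{filter}).

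(i) Let $\Delta=n^{-\eta}(\nu^\a/n)^{1/2}$. For any test of the exponent $\a$ against the exponent $\a-\Delta$, the sum of the suprema of the two error probabilities is at least $1-o(1)$.

(ii) If $\nu\to\infty$, then for any estimators $\tilde\zeta_t$ based on the whole sample
$$
\sup\PP\Big\{\max_{n/2<t\le n}|\tilde\zeta_t-\zeta_t|>n^{-\eta}\nu\Big\}\to1 .
$$
If $\nu=1$, then even for the known filter $(1,2,0,0,\dots)$ no estimator satisfies $\tilde\zeta_n-\zeta_n\to0$ in probability.

(iii) For any estimators $\tilde a_j$, the supremum of $\PP\{\sup_j|\tilde a_j-a_j|\ge n^{-\eta}\nu V^{-1/2}\}$ over the models in $\mathcal K_n(\b)$ with these $\a$ and $b$ is at least $1/2-o(1)$.
\end{teo}

\begin{remark}
If $\a\b>1$, then $\nu=1$ for every tapering. For soft or no tapering, the rate $n^{-1/\a}$ for the filter and, with Pareto innovations, the rate $n^{-1/2}$ for $\a$ are therefore attained up to $n^\eta$, with no parametric form and no invertibility. Under hard tapering the minimax error for $\a$ is $n^{-\rho+o(1)}$, where
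$$
\rho=\frac12-\frac\a4\,\big(\g(2-\a)-(2\b-1)\big)_+ .
$$
Thus for $\a\b<1$ the region of hard tapering splits at $\g=(2\b-1)/(2-\a)$. The same number appears in the conditions of Theorem 1 of \cite{Paul1}, where it only keeps the normalizing exponent below one. Here it is a true threshold. Above it, the echoes of innovations which occurred before the observations began can form a noise of size about $\nu$ that no procedure removes.
\end{remark}

\begin{remark}
The filters used in Theorem \ref{thm3} for $\nu\to\infty$ are irregular. If $|a_j-a_{j-1}|\le Kj^{-\b-1}$, one may apply Theorems \ref{thm1} and \ref{thm2} to $X_t-X_{t-1}$, with $\b+1$ in place of $\b$ and a larger $K$ if necessary.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm1} is an induction on the tapering level. If the responses to all innovations larger than $y$ are subtracted, what remains is a linear process truncated at $y$. Its standard deviation is of order $y^{1-\a/2}$, which is much smaller than $y$. This gain gives a better estimate of the filter, which in turn allows a smaller $y$. The filter is never inverted. Since it need not be summable, even a small bias in the recovered values would accumulate, so we correct them to make their errors essentially martingale differences.

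Several devices are borrowed. Successive subtraction of large responses is the idea of the CLEAN algorithm \cite{Hogbom}. Our correction is a higher order, empirically calibrated relative of the divergence-free denoisers of \cite{Ma}. Taking medians over blocks goes back to \cite{Nemirovsky}, and the bias removal in Theorem \ref{thm2} is a form of Richardson extrapolation.
\end{remark}

\begin{remark}
We do not know whether the factor $n^\eta$ can be removed in Theorem \ref{thm2}(i), and we claim no optimality for $\hat b$ or $\hat\b$. The procedure is designed for the asymptotic statement, and its constants are far too large for practical use.
\end{remark}

\section{Proofs}

In the proofs of Theorems \ref{thm1} and \ref{thm2} we may assume that $\eta<1/(2K)$. Put
$$
\kappa=\frac{\eta}{100K^3},\qquad p=[n^{1-4\kappa}],\qquad n_1=[n/\ln^2n],\qquad N=M^\a .
$$
The letters $C,c$ denote positive constants depending only on $K$ and $\eta$, and $A\preceq B$ means $A\le C(\ln n)^CB$. Whenever we use the inequalities of Bernstein, Hoeffding or Azuma, the logarithmic factor is taken large enough for a union bound over all $t\le n$. A statistic is set equal to zero when its definition makes no sense. Let $\F_t=\sigma(\zeta_s,\,s\le t)$. From (\ref{tails}) and (\ref{param}) we have $E\min(\zeta^2,x^2)\le Cx^{2-\a}$ and
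\begin{equation}\label{basic}
n^{1/K}\le M\le V^{1/2},\quad n^{1/K^2}\le N\le n,\quad \sigma=MN^{-1/2},\quad \nu\le\min\big(Mn^{-1/K},\,\sigma n^{-1/(2K^2)}\big).
\end{equation}
We first dispose of the lags larger than $p$.

\begin{prop}\label{tail}
Let $T_t=\sum_{j>p}a_j\xi_{t-j}$. Then w.h.p. $\max_{1\le t\le n}|T_t-T_1|\preceq\nu n^{4K\kappa}$.
\end{prop}

{\it Proof of Proposition \ref{tail}}. Let $b^\a\le n$. By (\ref{tails}), $E|\zeta|^k\le Ck!\,b^{k-\a}$ for $k\ge2$. Bernstein's inequality gives $|T_t|\preceq\sigma p^{1/2-\b}+bp^{-\b}\le2V^{1/2}p^{-\b}$, which suffices.

Now let $\a\b\ge1+1/K$, and put $\theta=(\b+1/\a)/2$. Since $\a\theta\ge1+1/(2K)$, w.h.p. $|\zeta_s|\le(n+|s|)^\theta$ for all $s\le n$. On this event, in the part of $T_t$ with lags $L<j\le2L$ we may truncate all $\zeta_s$ at $B=(2n+2L)^\theta$. The truncated sum has a mean not depending on $t$, and its variance is at most $CL^{1-2\b}B^{2-\a}\le CB^2L^{-2\b}$. By Bernstein's inequality it is within $CBL^{-\b}\ln(n+L)$ of its mean, except with probability $(n+L)^{-3}$. Summing over $L=p,2p,4p,\dots$ we get $|T_t-T_1|\preceq n^\theta p^{-\b}\le Cn^{4K\kappa}$.
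\halmos

Also, w.h.p. $|\zeta_s|\le M\ln^2n$ for all $|s|\le n$. We replace by zero each $\zeta_s$ and each $T_t-T_1$ which violates its bound. W.h.p. this does not change the sample. Hence it suffices to prove Theorem \ref{thm1} in the model
\begin{equation}\label{reduced}
X_t=\mu_0+\sum_{j=0}^pa_j\zeta_{t-j}+\e_t,\qquad |\zeta_t|\le M\ln^2n,\qquad |\e_t|\preceq\nu n^{4K\kappa},
\end{equation}
where $\mu_0$ is $\F_0$-measurable and $\e_t$ is $\F_{t-p-1}$-measurable. The $\zeta_t$ are still i.i.d., $\zeta_t$ is independent of $\F_{t-1}$, and $E\zeta^2\preceq\sigma^2$. The upper bound in (\ref{tails}) remains true. The lower bound remains true for $x\le M$, with $2K$ in place of $K$.

The construction has a bounded number of steps, and each step consumes $O(n_1)$ new observations. Below, $t_0=O(n_1)$ is the deterministic time at which the preceding steps are complete. We deal with three kinds of objects.

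A {\it filter estimate} is a function $\hat a$ of $X_1,\dots,X_{t_0}$ with $\hat a_0=1$, $|\hat a_j|\le Kj^{-1/2-1/K}$ for $1\le j\le p$, and $\hat a_j=0$ for $j>p$. Clipping an estimate to these bounds does not increase its errors for $j\le p$, and we do it without mention. We write $h=(a_j-\hat a_j)_{0\le j\le p}$, so that always $\|h\|_2\le C$.

{\it Residuals of accuracy $x$} are variables $e_t=X_t-P_t(X_1,\dots,X_{t-1})$ such that w.h.p. $|e_t-\zeta_t|\le x$ for all $t_0<t\le n$. Note that $R_t=e_t-\zeta_t$ is $\F_{t-1}$-measurable.

A {\it reconstruction of level $y$} is a sequence $\hat\zeta_t=\hat\zeta_t(X_1,\dots,X_t)$ such that w.h.p.
\begin{equation}\label{rec}
\zeta_t-\hat\zeta_t=\mu_1+u_t+r_t\qquad\text{for all } t_0<t\le n .
\end{equation}
Here $\mu_1$ is $\F_{t_0}$-measurable, $u_t$ are martingale differences, $r_t$ is adapted, and surely
\begin{equation}\label{recbounds}
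|u_t|\preceq y,\qquad E(u_t^2\mid\F_{t-1})\preceq y^{2-\a},\qquad |r_t|\preceq y^{1-\a/2}n^{-1/2}.
\end{equation}
For example, $\hat\zeta_t\equiv0$ is a reconstruction of any level $y\ge M$.

The first filter estimate is read off from the response to one isolated large innovation.

\begin{prop}\label{pilot}
Let $c_0=1/(16K^3)$. Given an integer $n_0\in[Nn^{-\kappa},Nn^{-\kappa/2}]$, one can construct a filter estimate such that w.h.p. $\|h\|_\infty\le n^{-c_0/2}$.
\end{prop}

{\it Proof of Proposition \ref{pilot}}. Let $\ell=[n^{1/(4K^2)}]$, and call $\zeta_s$ large if $|\zeta_s|>Mn^{-c_0}$. This has probability at most $KN^{-1}n^{2c_0}$. Apply Hoeffding's inequality to the contribution to $X_t$ of the innovations which are not large, and to that of the large ones at lags exceeding $\ell$. Since $\ell^{1/2-\b}\le n^{-c_0}$, we get w.h.p., for all $1\le t\le n$,
$$
\Big|X_t-\mu'-\sum_{j=0}^\ell a_j\zeta_{t-j}\ind{\zeta_{t-j}\text{ is large}}\Big|\preceq Mn^{-c_0},
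$$
with $\mu'$ not depending on $t$. As $\ell n^{4c_0}/N\to0$, w.h.p. there is no large innovation in $[1-\ell,1]$, and any two large innovations in $[-4\ell,n_0+4\ell]$ are more than $3\ell$ apart. By the lower bound in (\ref{tails}), w.h.p. $|\zeta_s|\ge Mn^{-2K\kappa}$ for some $1\le s\le n_0$. Note that $2K\kappa<c_0/2$.

Let $t_*$ maximize $|X_t-X_1|$ over $1\le t\le n_0$. The maximum is at least $(1-o(1))Mn^{-2K\kappa}$. Hence $[t_*-\ell,t_*]$ contains exactly one large innovation $\zeta_s$, and $|\zeta_s|\ge(1-o(1))|X_{t_*}-X_1|/K$. Its position is observable: $s$ is the first $t\ge\max(1,t_*-\ell)$ with $|X_t-X_1|\ge|X_{t_*}-X_1|/(2K)$. Put $\hat a_j=(X_{s+j}-X_1)/(X_s-X_1)$ for $j\le\ell$, and $\hat a_j=0$ for $j>\ell$. Then $\|h\|_\infty\preceq n^{2K\kappa-c_0}+\ell^{-1/2}$, which proves the claim.
\halmos

The next three propositions form one round of the induction. The first removes the bias from residuals.

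\begin{prop}\label{calib}
Let $x\ge1$ and $y=xn^\kappa\le M$. From residuals of accuracy $x$ one can construct a reconstruction of level $y$.
\end{prop}

{\it Proof of Proposition \ref{calib}}. Replacing $R_t$ by $R_t\ind{|R_t|\le x}$, we may assume that $|R_t|\le x$ surely. Let $q=\lceil1/\kappa\rceil$. Fix a smooth compactly supported function $\chi$, equal to 1 near zero, and put $\varphi_k(w)=w^k\chi(w)/k!$. Let $J$ consist of the $n_1$ times following $t_0$. We choose $f=\sum_{k=1}^q\theta_k\varphi_k$ so that
\begin{equation}\label{system}
\frac1{n_1}\sum_{t\in J}f^{(i)}(e_t/y)=\ind{i=1},\qquad i=1,\dots,q .
\end{equation}
We have $\varphi_k^{(i)}(0)=\ind{i=k}$ and $E\min(1,|e_t|/y)\to0$. So the matrix of this linear system tends to the identity in probability, and w.h.p. there is a unique solution, with $|\theta_k|\le2$. For $t>\max J$ put
$$
\hat\zeta_t=e_t-yf(e_t/y),\qquad\text{so that}\qquad \zeta_t-\hat\zeta_t=yf(e_t/y)-R_t .
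$$
Define $G(w)=Ef(\zeta/y+w)-w$, where the $\theta_k$ are held fixed in the expectation. Then $E(\zeta_t-\hat\zeta_t\mid\F_{t-1})=yG(R_t/y)$ for $t>\max J$. We show that $G$ is almost constant on $[-n^{-\kappa},n^{-\kappa}]$.

Each $\varphi_k^{(i)}$ is bounded and Lipschitz. Hence the conditional variance of $\varphi_k^{(i)}(e_t/y)$ given $\F_{t-1}$ is at most $CE\min(1,\zeta^2/y^2)\le Cy^{-\a}$. Apply Chebyshev's inequality to the $q^2$ corresponding martingales. Together with (\ref{system}) this gives, w.h.p.,
$$
\Big|\frac1{n_1}\sum_{t\in J}G^{(i)}(R_t/y)\Big|\le\d:=\frac{\ln^2n}{(ny^\a)^{1/2}},\qquad i=1,\dots,q .
$$
Let $S_i=\sup\{|G^{(i)}(w)|:|w|\le n^{-\kappa}\}$. Since $|R_t/y|\le n^{-\kappa}$, we get $S_i\le\d+2n^{-\kappa}S_{i+1}$ for $1\le i\le q$. Also $S_{q+1}\le C$. Therefore $S_1\le C(\d+n^{-1})\le C\d$, where we used $y^\a\le n$.

On the event just described, which is $\F_{\max J}$-measurable, take $\mu_1=yG(0)$ and $r_t=y(G(R_t/y)-G(0))$, and let $u_t$ be $yf(e_t/y)$ minus its conditional mean. Outside this event take all three equal to zero. Then (\ref{rec}) and (\ref{recbounds}) hold.
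\halmos

The second proposition improves the filter. Note that $y\ge\nu n^{\eta/2}$ implies, by the choice of $\kappa$,
\begin{equation}\label{gain}
y^{1-\a/2}\le yn^{-3\kappa},\qquad |\e_t|\preceq yn^{-3\kappa},\qquad yn^{-3\kappa}\ge n^{\eta/4}.
\end{equation}

\begin{prop}\label{update}
Let $\nu n^{\eta/2}\le y\le Mn^{-\kappa/2}$. Suppose we have a reconstruction of level $y$ and a filter estimate with $\sigma\|h\|_2\preceq yn^{-3\kappa}$ w.h.p. Then one can construct a filter estimate whose error $h'$ satisfies $V^{1/2}\|h'\|_\infty\preceq yn^{-3\kappa}$ w.h.p.
\end{prop}

{\it Proof of Proposition \ref{update}}. Put $\d=yn^{-3\kappa}$ and $v=y^{1-\a/2}$. We condition on $\F_{t_0}$, assume the bound on $h$, and treat (\ref{rec}) as an identity.

Say that a sequence has size $A$ if it is the sum of martingale differences with conditional variances $\preceq A^2$ and of terms whose absolute values are $\preceq An^{-1/2}$. Let $z,w$ have sizes $A,A'$, let $g$ be a vector supported in $[-p,p]$, and let $J$ be an interval of length at most $n$. Then
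\begin{equation}\label{bilinear}
E\Big(\sum_ig_iw_{t+i}\Big)^2\preceq A'^2\|g\|_2^2,\qquad
E\Big|\sum_{s\in J}\sum_{i\ne0}g_iz_sw_{s+i}\Big|\preceq n^{1/2}AA'\|g\|_2 .
\end{equation}
The first bound follows from orthogonality and $\|g\|_1\le n^{1/2}\|g\|_2$. For the second, consider the products of two martingale differences. Those with $i<0$ and those with $i>0$, grouped by the later index, form two martingales with second moments $\preceq nA^2A'^2\|g\|_2^2$. Every other product contains a factor of the second kind. We sum over the index of that factor last and apply the first bound to the inner sum. This proves (\ref{bilinear}). The same bounds hold conditionally on the past before the first index involved.

Take an interval $J$ of length $[n/\ln^4n]$ which starts after $t_0+p$, and denote averages over $J$ by a bar. For $0\le j\le p$ define the statistics
$$
Y_t=X_t-\sum_{i=0}^p\hat a_i\hat\zeta_{t-i},\qquad D=\sum_{s\in J}\big(\hat\zeta_s-\bar{\hat\zeta}\,\big)^2,\qquad
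H_j=\hat a_jD+\sum_{s\in J}\big(\hat\zeta_s-\bar{\hat\zeta}\,\big)Y_{s+j}.
$$
In what follows, expectations and probabilities are conditional on $\F_{\min J-p-1}$. The sequence $w_t=u_t+r_t$ has size $v$. The sequence $z_t=\zeta_t-E\zeta-w_t$ has size $\sigma$ and differs from $\hat\zeta_t$ by a constant. Up to a constant, $Y_t$ equals
$$
Y'_t=\sum_{i=0}^p(h_iz_{t-i}+a_iw_{t-i})+\e_t,
$$
and $EY_t'^2\preceq\d^2$ by (\ref{gain}) and (\ref{bilinear}). Separating the terms with $i=j$, we obtain
$$
H_j=a_j\Lambda+W_j,\qquad \Lambda=D+\sum_{s\in J}z_sw_s,
$$
$$
W_j=\sum_{s\in J}\sum_{i\ne j}z_s(h_iz_{s+j-i}+a_iw_{s+j-i})+\sum_{s\in J}z_s\e_{s+j}-\bar z\sum_{s\in J}Y'_{s+j}+h_j|J|\bar z^2 .
$$
The factor $\Lambda$ does not depend on $j$, so it will cancel in $H_j/H_0$. We claim that $E|W_j|\preceq V^{1/2}\d$. For the first term this is (\ref{bilinear}). For the second we use that $\e_{s+j}$ is $\F_{s-1}$-measurable, because $j\le p$. For the last two we use $E\bar z^2\preceq\sigma^2/n$.

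Next we bound $\Lambda$ from below. Let $x_0=M/\ln^{5K}n$, so that $|J|x_0^{-\a}\to\infty$. With probability tending to one, at least $c|J|x_0^{-\a}$ of the $|\zeta_s|$, $s\in J$, exceed $x_0$, and at least $|J|/2$ are smaller than $x_0/2$. Pairing values of these two kinds gives $V\preceq\sum_{s\in J}(\zeta_s-\bar\zeta)^2$. On the other hand, $v\le\sigma n^{-\kappa/(4K)}$, so both $E\sum_Jw_s^2$ and $E\sum_J|z_sw_s|$ are $\preceq Vn^{-\kappa/(4K)}$. Thus $V\preceq\Lambda$ with probability tending to one. Finally, $V^{1/2}\d\le Vn^{-3\kappa}$. By Markov's inequality, for each $j\le p$, with conditional probability at least $3/4$,
\begin{equation}\label{oneblock}
|H_j/H_0-a_j|\preceq\d V^{-1/2}.
\end{equation}

Now take $[\ln^2n]$ such intervals, separated by gaps of length $2p+1$, and let $\hat a'_j$ be the median of the corresponding ratios $H_j/H_0$. The statistics of an interval $J$ are $\F_{\max J+p}$-measurable. So the number of intervals satisfying (\ref{oneblock}) stochastically dominates a binomial variable with success probability $3/4$. The median therefore violates (\ref{oneblock}) with probability at most $e^{-c\ln^2n}$, and a union bound over $j\le p$ completes the proof.
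\halmos

The third proposition produces better residuals. Here the rarity of large innovations takes the place of invertibility.

\begin{prop}\label{peel}
Let $y\ge\nu n^{\eta/2}$. Suppose we have a reconstruction of level $y$ and a filter estimate with $M\|h\|_\infty+\sigma\|h\|_2\preceq yn^{-3\kappa}$ w.h.p. Then one can construct residuals of accuracy $yn^{-2\kappa}$.
\end{prop}

{\it Proof of Proposition \ref{peel}}. Put $x=yn^{-3\kappa}$, $m=\lceil n^{3K\kappa}\rceil$ and $\zeta^*_s=\zeta_s\ind{|\zeta_s|>x}$. For $t>t_0+p$ let $\tilde X_t=X_t-\sum_{m<j\le p}\hat a_j\hat\zeta_{t-j}$. By (\ref{reduced}),
$$
\tilde X_t-\sum_{j=0}^m\hat a_j\zeta^*_{t-j}=\mu_0+\e_t+\sum_{j=0}^ph_j\zeta_{t-j}+\sum_{j=0}^m\hat a_j(\zeta_{t-j}-\zeta^*_{t-j})+\sum_{m<j\le p}\hat a_j(\zeta_{t-j}-\hat\zeta_{t-j}).
$$
Condition on $\F_{t_0}$. Each of the three sums on the right differs by $\preceq x$ from a quantity not depending on $t$. For the first sum this is Bernstein's inequality, and for the second it is Hoeffding's inequality. For the third we use (\ref{rec}) and the bound $(\sum_{j>m}\hat a_j^2)^{1/2}\le Cm^{-1/K}\le Cn^{-3\kappa}$. Azuma's inequality then handles the terms $u_t$, and the Cauchy--Schwarz inequality handles the terms $r_t$. Hence there are $\mu^*$ and $\bar x\preceq x$, $\bar x\ge x$, such that w.h.p.
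\begin{equation}\label{sparsefit}
\Big|\tilde X_t-\mu^*-\sum_{j=0}^m\hat a_j\zeta^*_{t-j}\Big|\le\bar x,\qquad t_0+p<t\le n .
\end{equation}

Let $S=\lceil8K/\eta\rceil$ and $L=(2S+1)(m+1)$. By (\ref{gain}), $mx^{-\a}\le2n^{-\eta/(8K)}$, so $n(mx^{-\a})^{S+1}\to0$. Thus w.h.p. every interval of length $L+m$ in $[1,n]$ contains at most $S$ nonzero values $\zeta_s^*$.

Fix $t>t_0+p+L$. Choose a number $\mu'$ and a vector $(z_s)_{t-L-m\le s<t}$ with at most $S$ nonzero entries so as to minimize
$$
\max_{t-L\le s<t}\Big|\tilde X_s-\mu'-\sum_{j=0}^m\hat a_jz_{s-j}\Big| .
$$
This is a finite family of linear programs, and ties are broken by a fixed measurable rule. By (\ref{sparsefit}) the minimum is at most $\bar x$. So the vector $d=z-\zeta^*$ has at most $2S$ nonzero entries, and
$$
\Big|\mu'-\mu^*+\sum_{j=0}^m\hat a_jd_{s-j}\Big|\le2\bar x,\qquad t-L\le s<t .
$$
Split $[t-L,t-1]$ into $2S+1$ intervals of length $m+1$. The vector $d$ vanishes on one of them, say $[s_0-m,s_0]$. Taking $s=s_0$ we get $|\mu'-\mu^*|\le2\bar x$. Since $\hat a_0=1$, for $s_0<s<t$ we then have
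$$
|d_s|\le4\bar x+K\sum_{s_0<s'<s}|d_{s'}| .
$$
This recursion has to be applied only at the at most $2S$ points where $d_s\ne0$. Therefore $\sum_{s_0-m\le s<t}|d_s|\le4(1+K)^{2S}\bar x$. Put
$$
e_t=\tilde X_t-\mu'-\sum_{j=1}^m\hat a_jz_{t-j}.
$$
Then $X_t-e_t$ is a function of $X_1,\dots,X_{t-1}$. By (\ref{sparsefit}), $|e_t-\zeta^*_t|\le C\bar x$, and hence $|e_t-\zeta_t|\le C\bar x\le yn^{-2\kappa}$. The events used do not depend on $t$, so this holds w.h.p. for all $t$ at once.
\halmos

{\it Proof of Theorem \ref{thm1}}. Suppose first that we are given an integer $n_0$ as in Proposition \ref{pilot}, a number $y_0$ and an integer $k$ such that, with $y_i=y_0n^{-i\kappa}$,
\begin{equation}\label{tuning}
Mn^{\kappa/4}\le y_0\le Mn^{\kappa/2},\qquad \nu n^{\eta/2}\le y_k\le\nu n^\eta .
\end{equation}
By (\ref{basic}) and $M\le n^K$ we have $1\le k\le C$.

We start with the reconstruction $\hat\zeta\equiv0$, of level $y_0$, and with the filter estimate of Proposition \ref{pilot}. By (\ref{basic}) this estimate satisfies w.h.p., for $i=0$,
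\begin{equation}\label{induction}
M\|h\|_\infty\preceq y_in^{-3\kappa},\qquad \sigma\|h\|_2\preceq y_in^{-4\kappa}.
\end{equation}
Suppose that for some $i<k$ we have a reconstruction of level $y_i$ and a filter estimate satisfying (\ref{induction}). Proposition \ref{peel} gives residuals of accuracy $y_in^{-2\kappa}$. Proposition \ref{calib} turns them into a reconstruction of level $y_{i+1}\le Mn^{-\kappa/2}$. Proposition \ref{update} then gives a new filter estimate with
\begin{equation}\label{newfilter}
V^{1/2}\|h'\|_\infty\preceq y_{i+1}n^{-3\kappa}.
\end{equation}
We have $M\le V^{1/2}$ and $\sigma\|h'\|_2\le\sigma p^{1/2}\|h'\|_\infty\le n^{-2\kappa}V^{1/2}\|h'\|_\infty$. So (\ref{induction}) holds for $i+1$.

After $k$ rounds we apply Proposition \ref{peel} once more. This gives residuals of accuracy $y_k\le\nu n^\eta$ for all $t>Cn_1$, and $Cn_1<n/\ln n$ for large $n$. For $j\le p$ the required bound on $\hat a_j-a_j$ follows from (\ref{newfilter}). For $j>p$ we have $|a_j|\le Kp^{-\b}\le n^{\eta-\b}\le n^\eta\nu V^{-1/2}$.

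It remains to choose $n_0,y_0,k$ from the data. Put
$$
\hat M=\max_{2\le t\le n_1}|X_t-X_{t-1}|,\qquad \hat V=\sum_{t=2}^{n_1}(X_t-X_{t-1})^2 .
$$
By (\ref{basic}), (\ref{reduced}) and the inequalities of Hoeffding and Markov, w.h.p. $\hat M\preceq M$ and $\hat V\preceq V$. For the converse write $X_t-X_{t-1}=\zeta_t+D_t$, with $D_t$ being $\F_{t-1}$-measurable, and let $x_0=M/\ln^{5K}n$. The event $|X_t-X_{t-1}|>x_0/4$ occurs if $|D_t|\le x_0/2$ and $|\zeta_t|>x_0$. It also occurs if $|D_t|>x_0/2$ and $|\zeta_t|<x_0/4$. So its conditional probability is at least $cx_0^{-\a}$, and w.h.p. it occurs at least $cn_1x_0^{-\a}$ times. Hence $M\preceq\hat M$ and $V\preceq\hat V$.

Thus $\ln M/\ln n$ and $\ln V/\ln n$ are estimated consistently. The same is true for the exponents of $N=nM^2/V$ and, given $\b$, of $\nu$. Round these estimates to multiples of $\kappa/100$, and choose $n_0,y_0,k$ by aiming at the middle of the prescribed ranges of exponents. W.h.p. the resulting triple satisfies all the requirements and belongs to a deterministic set of bounded cardinality. A union bound over the admissible triples in this set finishes the proof.
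\halmos

{\it Proof of Theorem \ref{thm2}}. We return to the original model. Apply Theorem \ref{thm1} with $\eta/4$ in place of $\eta$, and put $e_t=X_t-P_t=\zeta_t+R_t$ for $t\in I=(n/2,n]$. As before, $R_t$ is $\F_{t-1}$-measurable, and we may assume that $|R_t|\le\nu n^{\eta/4}$ surely.

(i) Let $q=\lceil8/\eta\rceil$, and choose $z\in[\nu n^{3\eta/8},\nu n^{\eta/2}]$ by rounding as above. It suffices to treat a deterministic $z$. For $i=0,\dots,q$ let $N_i$ be the number of $t\in I$ with $e_t>2^iz$. By (\ref{basic}), $1\le2^iz-R_t\le b$ for large $n$. Hence
$$
\PP\{e_t>2^iz\mid\F_{t-1}\}=(2^iz-R_t)^{-\a}=z^{-\a}\Big(\sum_{k=0}^{q-1}\binom{-\a}{k}\Big(-\frac{R_t}z\Big)^k2^{-i(\a+k)}+O(n^{-1})\Big).
$$
Put $\d=(z^\a/n)^{1/2}$; by (\ref{basic}), $\d\to0$. Chebyshev's inequality for martingales gives
$$
\frac{N_i}{|I|z^{-\a}}=\sum_{k=0}^{q-1}B_k2^{-i(\a+k)}+O_P(\d),
$$
where $B_0=1$, and the random numbers $B_k=O(n^{-\eta/8})$, $k\ge1$, do not depend on $i$. Define polynomials $Q_i$ and $F$ by
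$$
\prod_{k=0}^{q-1}(x-2^{-k}w)=\sum_{i=0}^qQ_i(w)x^i,\qquad F(w)=\sum_{i=0}^qQ_i(w)\frac{N_i}{N_0}.
$$
For $w=2^{-\a}$ the product vanishes at every $x=2^{-\a-k}$, $0\le k<q$. So all the terms with $B_k$ cancel, and $F(2^{-\a})=O_P(\d)$. On the other hand, $N_i/N_0-2^{-i\a}\to0$ in probability. Hence $F$, whose leading coefficient is a nonzero constant, is close coefficientwise to $\prod_k(2^{-\a}-2^{-k}w)$. The latter polynomial has the simple roots $2^{k-\a}$. Let $\hat w$ be the root of $F$ nearest to $N_1/N_0$. W.h.p. the other roots stay away from $2^{-\a}$, and so $|\hat w-2^{-\a}|\le C|F(2^{-\a})|$. Thus $\hat\a=-\log_2|\hat w|$ has error $O_P(\d)$, and $\d\le n^{\eta/2}(\nu^\a/n)^{1/2}$.

(ii) Since $nb^{-\a}\to\infty$, w.h.p. $b\le\max_{t\in I}\zeta_t\le b+2\ln n$. Take $\hat b=\max_{t\in I}e_t$.

(iii) The estimate of Proposition \ref{pilot} and the choice of $n_0$ do not use $\b$. For $j=[n^{c_0/(8K)}]$ its error $n^{-c_0/2}$ is $o(j^{-2\b})$. Hence $\hat a_j/\hat a_{j^2}=j^\b(1+o_P(1))$, and $\hat\b=\ln|\hat a_j/\hat a_{j^2}|/\ln j$ has the stated property. In all the constructions above, $\b$ was used only to estimate $\ln\nu/\ln n$ consistently, so it can be replaced by $\hat\b$.
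\halmos

{\it Proof of Theorem \ref{thm3}}. Here constants may depend on $\a,\b,\g$. Either $\nu=1$ for all $n$, or $\nu$ is a positive power of $n$. Put $\a'=\a-\Delta$. Uniformly on $[1,\infty)$ we have
\begin{equation}\label{lr}
f_{\a',b}/f_{\a,b}=1+O(\Delta\ln n).
\end{equation}

We begin with the case $\nu=1$. For (i) take the models with $X_t=\zeta_t$. By (\ref{lr}) and $n\Delta^2\ln^2n\to0$, the total variation distance between the two samples tends to zero.

For (ii) note that, for the filter $(1,2,0,\dots)$, adding $\d(-2)^{s-n}$ to every $\zeta_s$, $0\le s\le n$, leaves the sample unchanged and moves $\zeta_n$ by $\d$. The densities (\ref{TP}) have uniformly bounded variation, so this shift changes the law of $(\zeta_0,\dots,\zeta_n)$ by at most $C\d$ in total variation. Hence $\PP\{|\tilde\zeta_n-\zeta_n|<\d/2\}\le(1+C\d)/2$, and it suffices to fix a small $\d$.

For (iii) let $\zeta$ have density proportional to $(1+|x|)^{-\a-1}e^{-|x|/b}$. It satisfies (\ref{tails}) for large $K$. Its logarithm is Lipschitz, so a shift by $x$ has Kullback--Leibler divergence at most $Cx^2$. Compare $X_t=\zeta_t$ with $X_t=\zeta_t+\d\zeta_{t-1}$, where $\d=2n^{-\eta}V^{-1/2}$. In the second model we may replace $\zeta_{t-1}$ by $\zeta_{t-1}\ind{|\zeta_{t-1}|\le M\ln^2n}$, at a cost $o(1)$ in total variation. Reveal $\zeta_0$. By the chain rule the divergence of the second sample from the first is $\preceq\d^2V=4n^{-2\eta}$, which proves the claim.

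Now let $\nu\to\infty$. Then $\a\b<1$, so $b^\a\le n$, $M=b$ and $\nu=\sigma n^{1/2-\b}$. Also ${\rm Var}\,\zeta$ is of order $\sigma^2$. Let $\kappa>0$ now denote a sufficiently small number, and put $L=[n^{1+\kappa}]$ and $\tau=(2L)^{-\b}/\ln n$. We take a random filter: $a_0=1$, the coefficients $a_j$ with $L<j\le2L$ are independent $N(0,\tau^2)$, and all others are zero. It satisfies (\ref{filter}) with probability tending to one, so it suffices to bound the errors averaged over this filter. Let $m$ be the mean of $f_{\a,b}$. Under each of the two exponents choose $\mu$, depending on the filter, so that
$$
X_t=\zeta_t+\sum_{L<j\le2L}a_j(\zeta_{t-j}-m),\qquad 1\le t\le n .
$$
Given the innovations, the sample is Gaussian with mean $(\zeta_1,\dots,\zeta_n)$ and covariance $\Sigma=\tau^2TT^\top$. Here $T=(\zeta_{t-j}-m)_{t,j}$ is an $n\times L$ matrix, and it involves only $\zeta_s$ with $s\le0$.

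We claim that, under the exponent $\a$, with probability tending to one
\begin{equation}\label{eigen}
\lambda_{\min}(\Sigma)\ge s^2,\qquad s^2:=c\tau^2L\sigma^2 .
\end{equation}
We use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}: if $A_i$ are independent positive semidefinite $n\times n$ matrices with norms at most $R$, and $\lambda=\lambda_{\min}(\sum EA_i)$, then
$$
\PP\Big\{\lambda_{\min}\Big(\sum A_i\Big)\le\lambda/2\Big\}\le ne^{-\lambda/(8R)} .
$$
Divide the columns of $T$ into consecutive $n\times n$ blocks and keep every second block. We get at least $cL/n$ independent Toeplitz matrices $T_i$, with $ET_iT_i^\top$ equal to $n\,{\rm Var}\,\zeta$ times the identity. Embedding $T_i$ into a circulant matrix bounds its norm by the largest of $2n-1$ discrete Fourier sums of centered innovations. By Bernstein's inequality and $b\le n^{1/2}\sigma$, we have $\|T_i\|^2\le R:=n\sigma^2\ln^4n$ outside an event of probability at most $e^{-c\ln^2n}$. The contribution of this event to $ET_iT_i^\top$ is negligible, by the Cauchy--Schwarz inequality. For $A_i=T_iT_i^\top\ind{\|T_i\|^2\le R}$ we thus have $\lambda\ge cL\sigma^2$ and $\lambda/R\ge cn^\kappa/\ln^4n$. This proves (\ref{eigen}).

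For large $n$ we have $\nu n^{-\b\kappa}\le s\le\nu$. So, for small $\kappa$, $s\to\infty$ and $L\Delta^2s^{-\a}\le n^{-\eta}$. Moreover, $s\le\sigma$, $2s\le b$ and $ns^{-\a}\to\infty$.

(i) Let $g$ be the identity on $(s,\infty)$. On $[1,s]$ let it be the increasing map which carries the law $f_{\a,b}$ conditioned on $[1,s]$ to the law $f_{\a',b}$ conditioned on $[1,s]$. Explicitly,
$$
x^{-\a}=s^{-\a}+(1-s^{-\a})u\quad\Longrightarrow\quad g(x)^{-\a'}=s^{-\a'}+(1-s^{-\a'})u,\qquad 0\le u\le1 .
$$
The ratio of the two right-hand sides is $1+O(\Delta\ln n)$. Hence $g(x)=x(1+O(\Delta\ln n))$ and, under the exponent $\a$,
\begin{equation}\label{coupling}
E(g(\zeta)-\zeta)^2\preceq\Delta^2s^{2-\a}.
\end{equation}
The ratio of the density of $g(\zeta)$ to $f_{\a',b}$ is $1+O(\Delta s^{-\a}\ln n)$ on $[1,s]$, and by (\ref{lr}) it is $1+O(\Delta\ln n)$ on $(s,\infty)$. So the $\chi^2$-distance between these laws is $\preceq\Delta^2s^{-\a}$. At most $3L$ innovations enter the sample. Therefore, up to $o(1)$ in total variation, the sample under $\a'$ is obtained from the sample under $\a$ by replacing each $\zeta_t$ with $g(\zeta_t)$. Let $T'$ and $\Sigma'$ be the matrices after this replacement.

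Now condition on the innovations and assume (\ref{eigen}). Put
$$
U^2=s^{-2}\sum_{t=1}^n(g(\zeta_t)-\zeta_t)^2,\qquad W=\tau s^{-1}\|T'-T\|_F,
$$
where $\|\cdot\|_F$ is the Frobenius norm. After multiplication by $\Sigma^{-1/2}$ the two Gaussian means differ by at most $U$. The matrix $\tau\Sigma^{-1/2}T$ has orthonormal rows, so $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ differs from the identity by at most $2W+W^2$ in the Frobenius norm. By (\ref{coupling}),
$$
EU^2\preceq n\Delta^2s^{-\a}\le n^{-\eta},\qquad EW^2\preceq n\Delta^2s^{2-\a}\sigma^{-2}\le n^{-\eta}.
$$
So the Kullback--Leibler divergence between the two Gaussian laws tends to zero in probability. The two averaged laws of the sample are therefore at total variation distance $o(1)$, and (i) follows.

(ii) Condition on the innovations up to time 0, and assume (\ref{eigen}). The sample can then be generated by adding an independent Gaussian vector to the i.i.d. variables $\zeta_t+sZ_t$, where the $Z_t$ are standard normal. So we may suppose that these variables are observed. Then the posterior law of $(\zeta_t)$ is a product. No interval of length $s/2$ meets both $[1,2]$ and $[s,2s]$. Each of the events $\{\zeta_t\in[1,2]\}$ and $\{\zeta_t\in[s,2s]\}$ contributes at least $cs^{-\a-1}$ to the density of $\zeta_t+sZ_t$ on $[0,s]$. Hence the largest posterior probability of an interval of length $s/2$ has expectation at most $1-cs^{-\a}$. It follows that
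$$
\PP\Big\{\max_{n/2<t\le n}|\tilde\zeta_t-\zeta_t|\le s/4\Big\}\le(1-cs^{-\a})^{n/2}+o(1)\to0,
$$
and $s/4\ge n^{-\eta}\nu$ for small $\kappa$.

(iii) Reveal all innovations. The sample then consists of $n$ linear functionals of the $L$ Gaussian coefficients. Their posterior covariance is $\tau^2$ times a projection of rank at least $L-n$. By Anderson's inequality, $\sum_{L<j\le2L}(\tilde a_j-a_j)^2\ge L\tau^2/4$ with probability tending to one. Hence $\sup_j|\tilde a_j-a_j|\ge\tau/2\ge n^{-\b-\eta}=n^{-\eta}\nu V^{-1/2}$. The theorem is proved.
\halmos

\end{document}
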